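# The Price of Forgetting: Tight Error Floors for Deterministic Adam and Relaxed Monotone Step-sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sign step forgets all past gradient magnitudes, whereas a monotonically decreasing coordinate-wise step-size never forgets them. Adam and AdaMax lie in between. We determine the cost of forgetting when a fixed concave Lipschitz objective is maximized over an $\ell_\infty$ ball with exact supergradients. Let $\epsilon$ be the radius and $G$ the sum of the coordinate-wise Lipschitz constants. We take $0\le\beta_1\le\beta_2$ and $1/2\le\beta_2<1$, with no bias correction and no stabilizing constant in the denominator. Under regular decaying schedules such as $s/\sqrt t$, the asymptotic error of Adam's averaged iterate is at most a constant times
$$\epsilon G\,\min\{(1-\beta_1)^{1/2},\ (1-\beta_2)^{1/6}\}.$$
For AdaMax, which relaxes the monotone rule, the exponent $1/6$ becomes $1/4$. Both bounds are tight up to absolute constants. For every sufficiently small scale $s$ of the schedule, there is a piecewise linear objective, in dimension polynomial in $1/(1-\beta_2)$, on which every iterate has an error of this order. Thus Adam can fail without noise or changing losses. For the AdaMax rule, monotonicity can nevertheless be weakened: it suffices that the permitted growth factor of the step-sizes tends to one, however slowly.

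## 1. Introduction

A gradient attack maximizes the loss of a model over a small $\ell_\infty$ ball, usually by moving along the sign of a gradient or a momentum [2–4]. Tao, Dai, Huang and Tao [1] read the sign step as a gradient step whose $i$-th step-size is proportional to $1/|g_{t,i}|$. They name the repeated growth of these step-sizes as a cause of non-convergence and instability. Following AMSGrad [6], they enforce Monotonically Decreasing Coordinate-wise Step-sizes (MDCS), and they prove convergence on concave objectives with bounded gradients.

This shows that monotonicity is sufficient. It leaves open whether growing step-sizes are harmful once they grow slowly, and by how much. The question reaches beyond attacks, because Adam and AdaMax [5] permit slow growth by design.

The usual evidence does not settle it. The counterexamples to Adam in [6, 7] use changing or random losses, while a basic attack differentiates one fixed loss. On a fixed smooth loss, RMSProp with diminishing steps converges without monotonicity [8]. On a fixed nonsmooth loss, the regret analysis with step $\alpha$ leaves a term of order $(1-\beta_2)/\alpha$, which gives no information as $\alpha\to0$.

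We answer the question for fixed concave Lipschitz objectives. Our results concern Algorithm 1 below, with $\beta_1\le\beta_2$ and $\beta_2\ge1/2$. The contributions are as follows.

- We prove dimension-free bounds on the asymptotic error of the averaged iterate that remain valid as the global step-size vanishes. They are of order $\min\{(1-\beta_1)^{1/2},(1-\beta_2)^{1/6}\}$ for Adam and $\min\{(1-\beta_1)^{1/2},(1-\beta_2)^{1/4}\}$ for AdaMax.
- We match both bounds, in both parameters and without logarithmic losses, for regular schedules of sufficiently small scale. The run starts from zero buffers, and the objective is differentiable at every iterate.
- We deduce that for the AdaMax rule an asymptotic form of monotonicity is enough. We also show that reducing the global step-size can increase the worst-case asymptotic error by an unbounded factor.

## 2. Related Work

After centering at the clean example, the attack problem is
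$$\max J(x)\quad\text{subject to}\quad x\in\mathbf Q=[-\epsilon,\epsilon]^d .$$
Let $x^*$ be a solution, $g_t$ a supergradient at $x_t$, and $\mathrm{Clip}$ the projection onto $\mathbf Q$. Products and quotients of vectors are coordinate-wise, and $g\cdot x$ is the inner product.

I-FGSM and PGD [2, 3] use
$$x_{t+1}=\mathrm{Clip}(x_t+\alpha_t d_tg_t),\qquad d_{t,i}=1/|g_{t,i}|.$$
This update can fail on a fixed nonsmooth concave function [9], and the same is true with constant momentum [10]. The MDCS step of [1], without momentum or gradient normalization, uses $d_{t,i}=\min\{1/|g_{t,i}|,d_{t-1,i}\}$. The two are the endpoints $\beta_2=0$ and $\beta_2=1$ of
$$d_{t,i}=\min\{1/|g_{t,i}|,\ d_{t-1,i}/\sqrt{\beta_2}\}.\tag{1}$$
Up to the naming of the parameter, (1) is the AdaMax rule [5].

Reddi et al. [6] showed that Adam can fail on online and stochastic problems. Further examples of this kind appear in [7], and in [11] for a decaying maximum. Positive results for smooth objectives include [8, 12, 13]. For nonsmooth objectives, Xiao, Hu and Toh [14] analyze Adam-type methods that have a stabilizing constant and take $1-\beta_1$ and $1-\beta_2$ proportional to the step-size. We know of no earlier tight bound for constant parameters on a fixed Lipschitz objective.

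Several of our tools come from earlier work. The logarithmic potential in Lemma 5 is standard [13]. Lemma 6 is a discrete, clipped version of the energy argument for continuous-time Adam [15], and identity (4) is the device of [16]. Comparing an iterate with its own past is familiar from last-iterate analysis [17]. Realizing a symmetric cycle by a convex function is the approach of [18] for the heavy-ball method. The new ingredients are the estimate for sudden drops of the step-size in Lemma 7 and the multiscale construction that attains it.

## 3. The Error Floor

Write $\eta=1-\beta_1$ and $\theta=1-\beta_2$. We study the following method, with the convention $0/0=0$.

> **Algorithm 1.**
> Start from $x_1=0$ and $m_0=v_0=0$. For $t=1,2,\dots$:
> 1. Take a supergradient $g_t$ of $J$ at $x_t$ and set $m_t=\beta_1m_{t-1}+\eta g_t$.
> 2. Set $v_t=\beta_2v_{t-1}+\theta g_t^2$ (Adam), or $v_t=\max\{\beta_2v_{t-1},g_t^2\}$ (AdaMax).
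> 3. Set $u_t=\sqrt{v_t}$ and $x_{t+1}=\mathrm{Clip}(x_t+\alpha_tm_t/u_t)$.

**Assumption 1.** $J$ is concave, its supergradients on $\mathbf Q$ satisfy $|g_i|\le G_i$, and $\sum_iG_i\le G$.

**Assumption 2.** We have $0\le\beta_1\le\beta_2$ and $1/2\le\beta_2<1$. The schedule is *regular*: it is positive, nonincreasing and convex, with $\sum_t\alpha_t=\infty$ and $\alpha_{t+1}/\alpha_t\to1$.

All schedules $s\,t^{-a}$ with $0\le a\le1$ are regular. Put $\alpha=\lim_t\alpha_t$, and define
$$\mathcal E=\limsup_{T\to\infty}\frac{\sum_{t\le T}\alpha_t\,(J(x^*)-J(x_t))}{\sum_{t\le T}\alpha_t},\qquad
\varphi=\begin{cases}\min\{\eta^{1/2},\theta^{1/6}\}&\text{(Adam)},\\ \min\{\eta^{1/2},\theta^{1/4}\}&\text{(AdaMax)}.\end{cases}$$
The quantity $\mathcal E$ bounds the asymptotic error of the best iterate and, by concavity, that of the $\alpha_t$-weighted average iterate. The letters $c$ and $C$ denote positive absolute constants. The proofs are in the Supplementary Material.

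**Theorem 1 (upper bound).** *Under Assumptions 1 and 2,*
$$\mathcal E\le CG\big(\alpha+\epsilon\min\{\varphi,\ \theta\epsilon/\alpha\}\big).$$
*In particular, $\mathcal E\le C\epsilon G\varphi$ when $\alpha_t\to0$.*

**Theorem 2 (lower bound).** *Fix $\epsilon,G>0$, one of the two rules, and $\beta_1,\beta_2,(\alpha_t)$ satisfying Assumption 2. For every sufficiently small $s>0$ there is a piecewise linear $J$ satisfying Assumption 1, in dimension at most $C\theta^{-C}$, with the following property. When Algorithm 1 is run with steps $s\alpha_t$, the function $J$ is differentiable at every iterate, and*
$$J(x^*)-J(x_t)\ge c\,\epsilon G\varphi\qquad\text{for all }t\ge1 .$$

Three comments help in reading these statements.

- The threshold on $s$ depends on $\epsilon$, the parameters and the schedule. The objective depends on the schedule, but one objective serves for the entire infinite run.
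- The exponents come from a balance of two effects. Over a window of $L$ steps, oscillation across kinks can cancel progress at a rate of order $1/L$. Sudden drops of previously enlarged step-sizes can cancel it at a rate of order $\sqrt{\theta L}$ for Adam and $\theta L$ for AdaMax. Without momentum, the squared error has the order of the smallest sum of these two rates.
- Algorithm 1 divides by gradient magnitudes. MDCS-MI in [1] divides by momentum magnitudes and normalizes gradients in $\ell_1$. Our theorems are not statements about that variant.

## 4. Consequences for Stability

### 4.1. How much monotonicity is needed

By Theorem 2, no fixed growth factor in (1) with $1/2\le\beta_2<1$ is safe. A factor that tends to one is safe.

**Corollary 3.** *Let Assumption 1 hold, let $\beta_1\in[0,1)$, and let $(\alpha_t)$ be regular with $\alpha_t\to0$. In Algorithm 1, replace $u_t$ by any bounded positive sequence, possibly chosen adaptively, such that $u_{t,i}\ge|g_{t,i}|$ and $\liminf_tu_{t,i}/u_{t-1,i}\ge1$ for each $i$. Then $\mathcal E=0$.*

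This covers $d_{t,i}=\min\{1/|g_{t,i}|,(1+\delta_t)d_{t-1,i}\}$ for every nonnegative sequence $\delta_t\to0$. No relation between $\delta_t$ and $\alpha_t$ is required.

### 4.2. Smaller global steps can be worse

**Corollary 4.** *Consider Adam under Assumptions 1 and 2, with $\theta\le\eta^3$. The constant step $\epsilon\sqrt\theta$ gives $\mathcal E\le C\epsilon G\theta^{1/2}$ on every objective. Every sufficiently small constant step gives $\mathcal E\ge c\,\epsilon G\theta^{1/6}$ on some objective.*

This follows at once from the two theorems. Decay of the global step-size is therefore no substitute for control of the coordinate-wise step-sizes.

### 4.3. The role of momentum

Momentum lowers the order of Adam's floor only when $1-\beta_1$ falls below $(1-\beta_2)^{1/3}$. At $\beta_1=\beta_2$, both rules have a floor of order $\epsilon G\sqrt{1-\beta_2}$.

## 5. Conclusion

On a fixed concave Lipschitz objective, letting coordinate-wise step-sizes grow by a fixed factor creates an error floor. We have determined its worst-case order for Adam and AdaMax under regular schedules of small scale. The results are worst-case statements about optimization and make no claim about transferability. The range $\beta_1>\beta_2$ and the order of the floor in a fixed dimension remain open.

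# Supplementary Material

From now on we minimize $f=-J$. Thus $g_t\in\partial f(x_t)$ and $x_{t+1}=\mathrm{Clip}(x_t-\alpha_tm_t/u_t)$. Put $\bar\beta=\sqrt{\beta_2}$. Both rules satisfy $u_t\ge\bar\beta u_{t-1}$. Since $\beta_1\le\beta_2$, we have $\theta\le\eta$, and the contribution of $g_s$ to $m_{s+j}/u_{s+j}$ obeys
$$\frac{\eta\beta_1^j|g_s|}{u_{s+j}}\le\eta\beta_1^{j/2}\,\frac{|g_s|}{u_s},\qquad\sum_{j\ge0}\eta\beta_1^{j/2}\le2.\tag{2}$$

## 6. Convergence Analysis of Algorithm 1

Discard the coordinates whose gradients are always zero. On the others, $u_t>0$ for large $t$.

For a bounded vector sequence $y$, let $\langle y\rangle_i$ be the limit of $\sum_{t\le T}\alpha_ty_{t,i}/\sum_{t\le T}\alpha_t$ along a fixed free ultrafilter, and let $\langle y\rangle=\sum_i\langle y\rangle_i$. Choose the ultrafilter so that it realizes the upper limit defining $\mathcal E$. Sequences tending to zero have average zero. Because $\alpha_t$ is monotone and not summable, summation by parts shows that averages are invariant under shifts of $t$.

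Write $\Delta u_t=u_t-u_{t-1}$ and $r_t=(x_t-x_{t+1})/\alpha_t$. In each coordinate, $r_t$ lies between $0$ and $m_t/u_t$, so $u_tr_t^2\le m_tr_t$. The projection inequality reads $(m_t-u_tr_t)(z-x_{t+1})\ge0$ for $z\in\mathbf Q$. It implies, in each coordinate,
$$m_t(z-x_t)\ge u_tr_t(z-x_t)-\alpha_tm_tr_t.\tag{3}$$
Since $g_t=m_t+(\beta_1/\eta)(m_t-m_{t-1})$, every bounded $y$ satisfies
$$\langle gy\rangle=\langle my\rangle-\frac{\beta_1}{\eta}\langle m_t(y_{t+1}-y_t)\rangle.\tag{4}$$

**Lemma 5.** *For each $i$,*
$$\langle|\Delta u|\rangle_i\le2\theta G_i,\qquad\langle g^2/u\rangle_i\le2G_i,\qquad\langle g^2/u^2\rangle_i\le2,\qquad\langle r^2\rangle_i\le8.$$
*Moreover, $|r_{t,i}|\le\sqrt{\eta/\theta}$ for Adam and $|r_{t,i}|\le2$ for AdaMax.*

*Proof.* We have $u_{t,i}\le G_i$. Thus $\Delta u_{t,i}$ has average zero and negative part at most $\theta G_i$, which gives the first bound. Also,
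$$\langle u_t-\bar\beta u_{t-1}\rangle_i\le\theta G_i.\tag{5}$$
For AdaMax, the remaining claims follow from $|g_t|\le u_t$ and (2).

For Adam, $\theta g_t^2=u_t^2-\beta_2u_{t-1}^2\le2u_t(u_t-\bar\beta u_{t-1})$, so (5) gives the second bound. Next,
$$\theta g_t^2/v_t=1-\beta_2v_{t-1}/v_t\le\log(v_t/v_{t-1})+2\theta.$$
Since $\log v_t$ is bounded above and $\alpha_t$ is nonincreasing, the weighted partial sums of the logarithmic term are bounded above. This gives the third bound. The fourth follows from (2) and the Cauchy–Schwarz inequality. Finally, $m_t^2\le\sum_j\eta\beta_1^jg_{t-j}^2\le(\eta/\theta)v_t$. ∎

**Lemma 6.** *$K:=\langle mr\rangle\le6\eta G$.*

*Proof.* We claim that, in each coordinate,
$$u_tr_tm_t\le(\beta_1u_{t-1}r_{t-1}+\eta g_t)^2.$$
If step $t-1$ was not clipped, the right side is $m_t^2$ and the claim is clear. Otherwise, by symmetry, suppose that $x_t=-\epsilon$ and $m_{t-1}\ge u_{t-1}r_{t-1}$. If $m_t\ge0$, then $r_t=0$. If $m_t<0$, then $\beta_1u_{t-1}r_{t-1}+\eta g_t\le m_t<0$, so the right side is at least $m_t^2$. This proves the claim.

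Put $s_t=1-\bar\beta u_{t-1}/u_t\in[0,1]$. Expand the square, divide by $u_t$, and use $\beta_1\le\bar\beta$:
$$m_tr_t\le\beta_1m_{t-1}r_{t-1}+\frac{2\beta_1\eta}{\bar\beta}(1-s_t)g_tr_{t-1}+\eta^2\frac{g_t^2}{u_t}.$$
Convexity gives $\alpha_{t-1}\,g_t\cdot r_{t-1}\le f(x_{t-1})-f(x_t)$. The right side telescopes, so $\langle g_tr_{t-1}\rangle\le0$. Hence
$$K\le2\langle s_t|g_t||r_{t-1}|\rangle+2\eta G.$$
For Adam, $s_t\le\theta g_t^2/u_t^2$, so by Lemma 5 the last average is at most $2G\sqrt{\eta\theta}$. For AdaMax, $s_t|g_t|\le u_t-\bar\beta u_{t-1}$, so by (5) it is at most $2\theta G$. Both are at most $2\eta G$. ∎

Let $L=\lceil\theta^{-1/3}\rceil$ for Adam and $L=\lceil\theta^{-1/2}\rceil$ for AdaMax. Then $L\ge2$. With $\lambda=1-1/L$, define
$$z_1=x_1,\qquad z_{t+1}=\lambda z_t+(1-\lambda)x_{t+1},\qquad e_t=(z_t-x_t)/\alpha_t.$$
We have $e_{t+1}=\lambda(e_t+r_t)\alpha_t/\alpha_{t+1}$. Hence $e$ is bounded, and
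$$e_{t+1}=\lambda(e_t+r_t)+o(1),\qquad e_t=\sum_{1\le j<t}\lambda^jr_{t-j}+o(1).\tag{6}$$

**Lemma 7.** *We have $\langle ure\rangle\le12G$, $\ \langle|\Delta u|e^2\rangle\le CG$ and $\langle u_te_{t+1}^2\rangle\le CLG$.*

*Proof.* By convexity,
$$\alpha_t\,g_t\cdot e_t\le f(z_t)-f(x_t)\le(L-1)\big(f(z_{t-1})-f(z_t)\big).$$
Therefore $\langle ge\rangle\le0$. By (4) and (6),
$$\langle ge\rangle=\Big(1+\frac{\beta_1}{\eta L}\Big)\langle me\rangle-\frac{\beta_1\lambda}{\eta}K.$$
Lemma 6 now gives $\langle me\rangle\le6G$. Inequality (3) with $z=z_t$ gives $\langle ure\rangle\le6G+K\le12G$.

For AdaMax, $|e_{t,i}|\le2L+o(1)$, so $\langle|\Delta u|e^2\rangle\le8\theta L^2G\le CG$.

For Adam, (6) and Cauchy–Schwarz give $e_t^2\le L\sum_j\lambda^jr_{t-j}^2+o(1)$. By shift invariance,
$$\langle|\Delta u|e^2\rangle_i\le L\Big\langle r_t^2\sum_{j\ge1}\lambda^j|\Delta u_{t+j}|\Big\rangle_i.$$
Over any $L$ consecutive steps, the net increase of $u_{t,i}$ is at most $\sqrt{\theta L}\,G_i$, and its total decrease is at most $\theta LG_i$. Its variation over those steps is therefore at most $C\sqrt{\theta L}\,G_i$. Since $\lambda^L\le1/2$, the inner sum has the same bound. Lemma 5 yields $\langle|\Delta u|e^2\rangle\le CL^{3/2}\theta^{1/2}G\le CG$.

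Finally, $2r_te_t=\lambda^{-2}e_{t+1}^2-e_t^2-r_t^2+o(1)$. Multiplying by $u_t$ and averaging gives
$$(\lambda^{-2}-1)\langle u_te_{t+1}^2\rangle=2\langle ure\rangle+\langle\Delta u\,e^2\rangle+\langle ur^2\rangle\le CG.$$
Since $\lambda^{-2}-1\ge2/L$, the last claim follows. ∎

*Proof of Theorem 1.* Let $y_t=x_t-x^*$, so that $|y_{t,i}|\le2\epsilon$. By convexity, (4), (3) and Lemma 6,
$$\mathcal E\le\langle gy\rangle\le\langle ury\rangle+\alpha K/\eta\le\langle ury\rangle+6\alpha G.$$
We bound $\langle ury\rangle$ in three ways.

First, Cauchy–Schwarz gives $\langle ury\rangle\le2\epsilon\sqrt{GK}\le C\epsilon G\sqrt\eta$.

Second, write $r_t=(\lambda^{-1}-1)e_{t+1}+(e_{t+1}-e_t)+o(1)$ and sum by parts:
$$\langle ury\rangle=(\lambda^{-1}-1)\langle u_ty_te_{t+1}\rangle-\langle\Delta u\,ye\rangle+\alpha\langle u_tr_te_{t+1}\rangle.$$
By Cauchy–Schwarz and Lemmas 5 and 7, the first term is at most $C\epsilon G/\sqrt L$ and the second is at most $C\epsilon G\sqrt\theta$. The third equals $\alpha\lambda\langle ure+ur^2\rangle\le18\alpha G$. This gives the exponents $1/6$ and $1/4$.

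Third, suppose $\alpha>0$. The identity $2\alpha_tr_ty_t=y_t^2-y_{t+1}^2+\alpha_t^2r_t^2$ gives
$$2\alpha\langle ury\rangle\le\langle\Delta u\,y^2\rangle+\alpha^2K\le8\epsilon^2\theta G+6\alpha^2G.$$
Taking the best of the three bounds completes the proof. ∎

*Proof of Corollary 3.* Enlarge $G_i$ so that it also bounds $u_{t,i}$. The AdaMax case above uses only $|g_{t,i}|\le u_{t,i}\le G_i$ and $u_t\ge\bar\beta u_{t-1}$. It suffices that these hold for large $t$, because earlier gradients contribute $o(1)$ to $m_t/u_t$. Under the hypotheses of the corollary, they hold eventually for every $\beta_2\in[\max\{\beta_1,1/2\},1)$. Hence $\mathcal E\le C\epsilon G(1-\beta_2)^{1/4}$. Let $\beta_2\to1$. ∎

## 7. Construction of the Hard Objective

We first build a periodic gradient sequence that leaves the iterates in place on average although its mean is nonzero. The main work is to make this sequence consistent with one convex function. We then steer the algorithm into it from zero buffers.

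### 7.1. Cycles

A $P$-periodic sequence $(g_t)_{t\in\mathbb Z}$ with no identically zero coordinate determines unique periodic buffers $m_t$ and $u_t>0$. Call it a *cycle* if $m_t/u_t$ has mean zero and $g_{t+1}=\Pi g_t$ for a fixed permutation $\Pi$ of the coordinates.

Let $X_t$ be the periodic sequence of mean zero with $X_t-X_{t+1}=m_t/u_t$. Then $X_{t+1}=\Pi X_t$. Consequently $g_t\cdot X_t$ is constant, and the *kernel*
$$S(k)=g_t\cdot(X_t-X_{t+k})$$
does not depend on $t$. Moreover,
$$(g_t-g_s)\cdot X_t=S(t-s).\tag{7}$$
So if $S(k)>0$ for all $k\not\equiv0\pmod P$, the convex function $\max_sg_s\cdot x$ has gradient $g_t$ at $X_t$.

The *weight* of a cycle is $\sum_i\max_t|g_{t,i}|$. Multiplying $g$ by a positive number leaves $X$ unchanged and multiplies the weight and the kernel by that number. Placing cycles on disjoint coordinates adds their weights and their kernels.

A scalar $P$-periodic sequence $\gamma$ for which $m/u$ has mean zero gives the cycle $g_{t,i}=\gamma_{t+i}/P$, where $i\in\mathbb Z/P\mathbb Z$. Its weight is $\|\gamma\|_\infty$. Its kernel is the time average of $\gamma_t(X_t-X_{t+k})$, where $X$ is the scalar trajectory.

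Most of our cycles come from a nonzero *word* $\gamma=(\gamma_0,\dots,\gamma_{N-1})\in[-1,1]^N$. Let $u$ be the $N$-periodic buffer obtained by repeating the word. Let $\Gamma$ equal $(\gamma,-\gamma)$ on $[0,2N)$ and zero elsewhere. Define
$$V_t=\frac1{u_t}\sum_{j\ge0}\eta\beta_1^j\Gamma_{t-j},\qquad\xi_t=-\sum_{s<t}V_s,\qquad S_\gamma(k)=\frac1{2N}\sum_t\Gamma_t(\xi_t-\xi_{t+k}).$$

**Lemma 8.** *For every multiple $P\ge4N$ of $2N$, there is a cycle of period $P$, weight at most $1$ and dimension at most $P^2$ such that*
$$|S(k)-S_\gamma(k)|\le CN\theta^{-3/2}\beta_2^{P/4-N}\qquad(|k|\le P/2).$$

*Proof.* Since $u$ has period $N$, the two halves of $\Gamma$ make opposite contributions to $\sum_tV_t$, and this sum is zero. Thus $\xi_t=0$ for $t\le0$, and (2) gives $|\xi_t|\le4N\theta^{-1/2}\beta_2^{t/2-N}$ for $t\ge2N$.

Put $H=P/(2N)$. Take $H$ columns of a Sylvester–Hadamard matrix of order $H'\in[H,2H]$. For each row $\sigma$, form the periodic scalar sequence with blocks $\sigma_1(\gamma,-\gamma),\dots,\sigma_H(\gamma,-\gamma)$. All rows have the same buffer $u$, so their trajectories are signed sums of shifts of $\xi$, up to an additive constant.

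Combine the resulting cycles with factors $1/H'$. Orthogonality of the columns removes the terms involving different blocks, leaving
$$S(k)=\frac1{2N}\sum_{l\in\mathbb Z}\sum_t\Gamma_t(\xi_{t+lP}-\xi_{t+k+lP}).$$
The terms with $l<0$ vanish, and the tail bound on $\xi$ controls those with $l>0$. ∎

### 7.2. Short lags

**Lemma 9.** *Some nonnegative combination of kernels $S_\gamma$, with coefficients summing to at most $C$, is at least $\min\{\eta|k|,1\}$ for all $k$. The word lengths are powers of two not exceeding $1/\eta$.*

*Proof.* Take $\gamma=(1,\dots,1)$ of length $n$, where $n=1$ or $\eta n\le1/100$. Then $u\equiv1$. Put $Y_t=\sum_{s<t}\Gamma_s$ and $\rho(k)=\sum_t\Gamma_tY_{t+k}$.

The difference $\rho(k+1)-\rho(k)$ is the autocorrelation of $\Gamma$. It equals $2n-3|k|$ for $|k|\le n$, equals $|k|-2n$ for $n\le|k|\le2n$, and vanishes otherwise. Hence $\rho(1-k)=-\rho(k)$, with $\rho(k)\ge0$ for $k\ge1$ and $\rho(k)=0$ for $k\ge2n$. Also,
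$$\sum_{k\ge1}\rho(k)=\sum_tY_t^2\in[2n^3/3,\,n^3].$$

Let $\Xi(k)=\sum_t\Gamma_t\xi_{t+k}=-\sum_{j\ge0}\eta\beta_1^j\rho(k-j)$. Then
$$\Xi(k)=\beta_1\Xi(k-1)-\eta\rho(k),\qquad\Xi(0)\ge\eta n^3/3.$$
For $k\le0$ we have $0\le\Xi(k)\le\eta n^3$, so the recursion gives $\Xi(0)-\Xi(k)\ge-\eta^2n^3|k|$. For $k>0$ it gives $\Xi(k)\le\Xi(0)$. For $k\le1-2n$ we have $\Xi(k)=0$, and for $k\ge2n-1$,
$$\Xi(k)=-\eta\sum_{i=1}^{2n-1}\rho(i)\big(\beta_1^{k-i}-\beta_1^{k+i-1}\big)\le0.$$
Since $S_\gamma(k)=(\Xi(0)-\Xi(k))/(2n)$, we obtain
$$\frac{S_\gamma(k)}n\ge\begin{cases}\eta n/6,&|k|\ge2n-1,\\-\eta^2n|k|/2,&\text{otherwise.}\end{cases}$$

Sum over the powers of two up to $n_*$, the largest one not exceeding $\max\{1,1/(100\eta)\}$. For $k\ne0$, one term is at least $\eta\min\{|k|/4,n_*\}/6$. Negative terms occur only if $|k|<2n_*-1$, and then their total size is at most $\eta^2n_*|k|\le\eta|k|/100$. Since $n_*\ge1/(200\eta)$, the sum is at least $c\min\{\eta|k|,1\}$. The coefficients sum to at most $2$, and rescaling finishes the proof. ∎

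### 7.3. Long lags

The next word uses the growth of the step-size. After a quiet period, tiny gradients move a coordinate a long way. A much larger opposite gradient then arrives, but the step-size drops and little of the movement is undone.

Put $\nu=1/2$ for Adam and $\nu=1$ for AdaMax.

**Lemma 10.** *Let $A$ exceed a sufficiently large absolute constant, and let $n$ be even with $A^3/\eta\le n\le1/\theta$. There are a word $\gamma$, whose length is a power of two at most $24A^2/\theta$, and a number $0<\omega\le CA^4(\theta n)^{-\nu}$, such that for all $k\ge1$,*
$$\omega S_\gamma(k)\ge c\min\{k,n\},\qquad\omega S_\gamma(-k)\ge cAn\,\mathbf 1_{k\ge2n}-C\min\{k,n\}.$$

*Proof.* Let $N$ be a power of two in $[12A^2/\theta,24A^2/\theta]$, so that $\beta_2^{N-2n}\le e^{-10A^2}$. Put $a=A^{-3}$ and $\mu=A^2/n\le\eta$. Set
$$(h,D)=(1,\sqrt{n/\theta})\ \text{ for Adam},\qquad(h,D)=(1/A,\ n/A)\ \text{ for AdaMax},$$
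and
$$\gamma_t=\begin{cases}-ae^{-\mu(n-t)},&0\le t<n,\\h,&n\le t<2n,\\0,&2n\le t<N.\end{cases}$$
For AdaMax, change the single entry $\gamma_n$ to $1$.

*Step 1: the buffer.* Note that $\beta_2^n\ge1/4$. For Adam, $v_t\le4\theta n$ at all times, so $v_{-1}\le4\theta ne^{-10A^2}\le4\theta\gamma_0^2/\mu$. Summing geometric series gives
$$c\theta\gamma_t^2\min\{t+1,1/\mu\}\le v_t\le C\theta\gamma_t^2/\mu\qquad(0\le t<n),$$
and $v_t\ge c\theta(t-n+1)$ on $[n,2n)$. For AdaMax, $u_t=|\gamma_t|$ on $[0,n)$ and $1/2\le u_t\le1$ on $[n,2n)$. In both cases it follows that
$$\frac{|\gamma_t|}{u_t}\ge\frac{cAD}n\ \text{ on }[0,n),\qquad\sum_{0\le t<n}\frac{|\gamma_t|}{u_t}\le CAD,$$
$$\frac h{u_t}\ge\frac{cD}n\ \text{ on }[n,2n),\qquad\sum_{n\le t<2n}\frac h{u_t}\le CD,\qquad\frac h{u_{2n-1}}\le\frac{CD}n.$$

*Step 2: the velocity.* Let $-p_t\le0$ and $q_t\ge0$ be the contributions to $V_t$ of the negative and the positive entries of the first copy of $\gamma$. Then $q_t=0$ for $t<n$, and
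$$V_t=q_t-p_t-q_{t-N}+p_{t-N}.$$
Since $\mu\le\eta$ and $n/2\ge1/\eta$, we have $\sum_{j\le n/2}\eta(\beta_1e^{-\mu})^j\ge c$. Together with Step 1 and (2), this gives
$$U:=\sum_{t<n}p_t\ge cAD,\quad\sum_tp_t\le CAD,\quad\sum_tq_t\le CD,\quad q_t\ge\frac{cD}n\ \text{ on }[3n/2,2n).\tag{8}$$

For $t\in[n,2n)$ we have $p_t\le a/u_t$. Later terms satisfy $p_{2n-1+j}\le a\beta_1^{j/2}/u_{2n-1}$. Hence $\sum_{t\ge n}p_t\le CaD/h$. By (2), $\sum_{t\ge N}q_t\le CDe^{-5A^2}$. Therefore
$$E:=\sum_{t\ge n}p_t+\sum_{t\ge N}q_t\le CD/A.\tag{9}$$

*Step 3: the small entries.* Fix $k\ge1$ and put $k'=\min\{k,n\}$. Each difference $\xi_t-\xi_{t\pm k}$ is, up to sign, a sum of $V_s$ over a window of length $k$. As $t$ runs over $n$ consecutive integers, each $s$ lies in at most $k'$ of these windows.

The entries of $\Gamma$ on $[0,n)$ and $[N,N+n)$ thus contribute at most $CaADk'$ in absolute value to $2NS_\gamma(\pm k)$. For AdaMax, the changes made at $n$ and $N+n$ contribute at most $Ck'$, because $|V_t|\le2$ and $\sum_t|V_t|\le Cn$. Both errors are at most $(C/A)hDk'$; for the second we use $n\ge A^3$. What remains is $hW(\pm k)$, where
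$$W(\pm k)=\sum_{n\le t<2n}\big[(\xi_t-\xi_{t\pm k})+(\xi_{t+N\pm k}-\xi_{t+N})\big].$$

*Step 4: negative lags.* The first difference in $W(-k)$ is the sum of $p_s-q_s$ over $[t-k,t)$. This window contains $[0,n)$ when $k\ge2n$.

The second difference is the sum of $V_s$ over $[t+N-k,t+N)$. If this window meets $[0,n)$, it contains $[N,N+n)$. The terms $p_{s-N}$ then compensate all the terms $-p_s$ with $s<n$. By (8) and (9),
$$W(-k)\ge nU\,\mathbf 1_{k\ge2n}-CDk'.$$

*Step 5: positive lags.* The first difference in $W(k)$ is the sum of $V_s$ over $[t,t+k)$. If it includes a nonzero term $q_{s-N}$, the window contains $[N,N+n)$. For large $A$ we have $U\ge\sum_sq_s$. So this difference is at least the sum of $q_s-p_s$ over the window.

The second difference is the sum of $-V_s$ over $[t+N,t+N+k)$, and its negative terms all belong to the tails in (9). Each $s\in[3n/2,2n)$ lies in at least $k'/2$ of the windows $[t,t+k)$. Hence
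$$W(k)\ge cDk'-2Ek'.$$

Take $\omega=2N/(hD)$. It is at most $48A^2(\theta n)^{-1/2}$ for Adam and $48A^4(\theta n)^{-1}$ for AdaMax. For large $A$, the errors from Step 3 and (9) are absorbed, and both inequalities follow. ∎

Put $\ell=\varphi^{-2}$. By the definition of $\varphi$,
$$1/\eta\le\ell\le1/\theta,\qquad\ell(\theta\ell)^\nu\ge1.\tag{10}$$
Define
$$\Lambda(k)=\min\{\eta|k|,1\}+\min\{|k|,1/\theta\}/\ell.$$

**Lemma 11.** *Some nonnegative combination of $O(\log(1/\theta))$ kernels $S_\gamma$, with coefficients summing to at most $C$, is at least $\Lambda(k)$ for all $k$. The word lengths are powers of two not exceeding $C\theta^{-2}$.*

*Proof.* Let $B$ be a large absolute constant. Let $n_0$ be the least power of two with $n_0\ge B^3\ell$, and $n_1$ the largest with $n_1\le1/\theta$. If $n_0>n_1$, then $1/\theta\le2B^3\ell$, and a constant multiple of the combination in Lemma 9 suffices.

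Otherwise, for each power of two $n\in[n_0,n_1]$, apply Lemma 10 with
$$A_n=B\min\{n/n_0,\ n_1/n\}^{1/8}.$$
Its hypothesis holds because $A_n^3/\eta\le B^3\ell\,(n/n_0)^{3/8}\le n$. Give this word the coefficient $\omega/(A_n\ell)$. By (10), the coefficient is at most
$$CA_n^3(\ell/n)^\nu\le CB^3(n/n_0)^{-1/8},$$
so the coefficients sum to at most $CB^3$. Note also that $\sum_n1/A_n\le C/B$.

Let $\Sigma$ be the resulting combination and let $k\ge1$. At positive lags all terms are nonnegative, and the term $n=n_1$ gives
$$\Sigma(k)\ge\frac{c\min\{k,n_1\}}{B\ell}.$$
At lag $-k$, the negative terms have total size at most $C\min\{k,n_1\}/(B\ell)$. If $k\ge2n_0$, the largest available $n\le k/2$ supplies a positive term of at least $c\min\{k,n_1\}/\ell$. Fix $B$ so large that this is at least twice the negative total.

For the remaining lags $k<2n_0$, we have $k/\ell\le4B^3\min\{\eta k,1\}$. Adding a large constant multiple of the combination in Lemma 9 covers these lags and the first term of $\Lambda$. Rescaling finishes the proof. ∎

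### 7.4. A cycle with nonzero mean gradient

**Lemma 12.** *There is a scalar sequence $\gamma$, with period at most $C/\theta$ and $\|\gamma\|_\infty\le1$, such that $m/u$ has mean zero, $\gamma$ has mean at least $c\varphi$, and the kernel satisfies $|S(k)|\le C\Lambda(k)$ for all $k$.*

*Proof.* Choose an odd integer $l\in[\sqrt\ell,3\sqrt\ell]$ and put $b=1/l$. By (10), $b/\theta\ge1/3$. Let $M$ be the least even integer with $M\ge B'b/\theta$, where $B'$ is a large absolute constant.

One period consists of the following $M$ blocks of length $l$:
$$a_j\,(1,-1,\dots,1,-1,\sigma_j),\qquad0\le j<M.$$
Here $a_j=1$ for $j<M/2$ and $a_j=1/2$ otherwise. The last entry is $\sigma_j=\max\{-1,\min\{1,\tau-j\}\}$, for a parameter $\tau\in[7M/16,9M/16]$.

We have $|\gamma_t|=a_j$ on block $j$, except at two or fewer times per period. Since $\beta_2\ge1/2$, it follows that $c\le u_t\le1$. The period splits into a bounded number of intervals on which $|\gamma_t|$ is constant. On each of them $v_t$ is monotone, and $|v_t-\gamma_t^2|$ shrinks by a factor $\beta_2$ or better per step. So $1/u$ has variation at most $C$ per period, and the sum of $|1/u_t-1/a_j|$ over a period is at most $C/\theta$. These constants do not depend on $B'$.

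Let $\bar\gamma_t=ba_j\sigma_j$ on block $j$. Then $\gamma_t=\bar\gamma_t+Y_{t+1}-Y_t$ for a periodic $Y$ with $|Y_t|\le2$. Applying the momentum filter gives
$$m_t=\bar m_t+Z_{t+1}-Z_t,\qquad|Z_t|\le2,\qquad|Z_{t+1}-Z_t|\le4\eta.$$
Both $\bar\gamma$ and $\bar m$ are bounded by $b$ and have variation at most $Cb$ per period. The sum of $|\bar m_t-\bar\gamma_t|$ over a period is at most $Cb/\eta\le Cb/\theta$. Summing the $Z$ terms by parts, we obtain
$$\sum_{\text{period}}\frac{m_t}{u_t}=\sum_j\sigma_j+O(b/\theta)=2\tau-M+O(b/\theta).$$
For large $B'$, this has opposite signs at the two ends of the range of $\tau$. It is continuous in $\tau$, so we can choose $\tau$ to make it zero. Throughout the range, $\sum_ja_j\sigma_j\ge M/8-C\ge M/16$. Hence $\gamma$ has mean at least $b/16\ge c\varphi$.

It remains to bound the kernel, and by periodicity we may assume $|k|\le Ml$. The sum of $(Z_{s+1}-Z_s)/u_s$ over a window of length $|k|$ is at most $C\min\{\eta|k|,1\}$ in absolute value. The first bound is termwise, and the second follows by summation by parts.

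The rest of the velocity is $\rho_s=\bar m_s/u_s$, whose size and variation per period are at most $Cb$. Pairing its window sums with $\bar\gamma$ contributes at most $Cb^2|k|$. Pairing them with $Y_{t+1}-Y_t$ and summing by parts contributes at most twice the mean of $|\rho_{t+k}-\rho_t|$. This is at most $Cb|k|/(Ml)\le Cb^2|k|$. Since $b^2\le1/\ell$ and $Ml\le C/\theta$, the claim follows. ∎

**Lemma 13.** *There is a cycle of weight $1$, in dimension at most $C\theta^{-C}$, with $S(k)>0$ for all $k\not\equiv0\pmod P$. Moreover, some $x^\circ$ with $\|x^\circ\|_\infty=1$ satisfies $g_t\cdot x^\circ\le-c\varphi$ for all $t$.*

*Proof.* Add a small constant multiple of the cycle from Lemma 12 to the combination from Lemma 11. The sum of the kernels is at least $\Lambda(k)/2\ge\theta/2$ for $k\ne0$.

Realize the words by Lemma 8, with a common period $P$ that is also a multiple of the period in Lemma 12. The word lengths are powers of two, so some admissible $P\le C\theta^{-C}$ makes the total error smaller than $\theta/4$ for $|k|\le P/2$. The kernel is then positive at all nonzero residues.

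Let $x^\circ$ equal $-1$ on the coordinates coming from Lemma 12 and $0$ elsewhere. Then $g_t\cdot x^\circ\le-c\varphi$ for all $t$. Finally, divide by the total weight, which is at most $C$. ∎

### 7.5. Proof of Theorem 2

Algorithm 1 is invariant under positive rescaling of $f$. Rescaling $x$ turns steps $s\alpha_t$ and radius $\epsilon$ into steps $\alpha_t$ and radius $\epsilon/s$. It therefore suffices to keep the steps $\alpha_t$, take $G=4$, and treat all sufficiently large $\epsilon$. We may also choose the center of the box.

Take the cycle from Lemma 13 and put $F(x)=\max_sg_s\cdot x$. Add one coordinate $y$, with $y_1=0$. We first prescribe the gradients and then construct a convex function that produces them. In this subsection, $O(\cdot)$ may depend on the cycle, the parameters and the schedule.

*Step 1: the prescribed gradients.* For $\delta>0$ and integers $t_1<t_2$ to be chosen, let
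$$a_t=e^{-\delta(t_2-t)_+},\qquad\kappa_t=\begin{cases}3-t/t_1,&t<t_1,\\2-a_t,&t\ge t_1.\end{cases}$$
At time $t$ we feed the algorithm the gradient $(a_tg_t,\kappa_t)$. Since $1\le\kappa_t\le3$, we have $y_t-y_{t+1}\ge\eta\alpha_t/3$ until $y$ is clipped at $-\epsilon$, where it then stays.

*Step 2: the trajectory.* Let $r_t=m_t/u_t$ on the $x$ coordinates. For $t\le t_2$, the buffers $m_t/a_t$ and $v_t/a_t^2$ follow the recursions driven by $g_t$, with decay factors $\beta_1e^{-\delta}$ and $\beta_2e^{-2\delta}$. For $t>t_2$ they follow the original recursions. All these recursions contract with factor at most $\beta_2$, and their periodic solutions are continuous in $\delta$.

Let $r^\delta_t$ be the velocity of the periodic solution, so that $r^0_t=X_t-X_{t+1}$. Then
$$r_t=r^\delta_t+O(\beta_2^t)\quad(t\le t_2),\qquad r_t=r^0_t+o(1)\,\beta_2^{t-t_2}\quad(t>t_2).$$
Here and below, $o(1)$ tends to zero uniformly in $t$ as $\delta\to0$ and $t_2\to\infty$. The mean $\bar r$ of $r^\delta$ is $o(1)$. It is fixed by $\Pi$, so $g_s\cdot\bar r$ does not depend on $s$.

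Write $r_t=r^0_t+\mathbf 1_{t\le t_2}\bar r+\zeta_t$. The sequence $r^\delta-r^0-\bar r$ is periodic, has mean zero, and is $o(1)$. So $\sum_t\zeta_t$ converges absolutely, and the partial sums starting at $t$ are $O(\beta_2^t)+o(1)$. Define
$$x_t=\alpha_tX_t-\sum_{s\ge t}(\alpha_s-\alpha_{s+1})X_{s+1}+\sum_{s\ge t}\alpha_s\zeta_s+\bar r\sum_{t\le s\le t_2}\alpha_s.$$
Then $x_t-x_{t+1}=\alpha_tr_t$ and $\sup_t\|x_t\|_\infty=O(t_2)$. Center the box at $(x_1,0)$. For large $\epsilon$, the $x$ coordinates are never clipped, so $(x_t,y_t)$ is the trajectory of the algorithm.

The sequence $X$ has bounded partial sums, and both $\alpha_s$ and $\alpha_s-\alpha_{s+1}$ are nonincreasing. Summation by parts gives
$$x_t=\alpha_t(X_t+h_t)+\bar r\sum_{t\le s\le t_2}\alpha_s,\qquad h_t=O(1-\alpha_{t+1}/\alpha_t)+O(\beta_2^t)+o(1).$$
Recall (7), and that $g_t\cdot X_t$ is constant. We can therefore fix $t_1$ large and $\delta$ small so that, for all large $t_2$ and all $t\ge t_1$,
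$$\nabla F(x_t)=g_t,\qquad|F(x_{t+1})-F(x_t)|\le\eta\alpha_t/6.$$

*Step 3: times $t\ge t_1$.* Put $w_t=F(x_t)-y_t$. From time $t_1$ until $y$ is clipped, $w_{t+1}-w_t\ge\eta\alpha_t/6$. For large $\epsilon$, clipping occurs after time $t_2$, and $w_t>w_{t_2}$ for all $t>t_2$.

Since $a_t$ increases on $[t_1,t_2]$, there is a convex increasing piecewise linear $\psi$ with $\psi(w_{t_1})=0$ and slope $a_t$ near $w_t$ for $t_1\le t\le t_2$. We take its smallest slope to be $a_{t_1}$ and its largest to be $1$. Then
$$\Phi(x,y)=2y+\psi(F(x)-y)$$
is convex and has the prescribed gradient at $(x_t,y_t)$ for every $t\ge t_1$. At these points, $\Phi\ge2y_t$.

*Step 4: times $t<t_1$.* Let $L_{t_1}(y)=2y$. For $t<t_1$, let $L_t$ be the line of slope $\kappa_t$ that meets $L_{t+1}$ at $(y_t+y_{t+1})/2$. At each $y_t$, the line $L_{\min\{t,t_1\}}$ exceeds all the others by at least $\Delta=\eta\alpha_{t_1}/(6t_1)$. Define
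$$f(x,y)=\max\Big\{\Phi(x,y),\ \max_{t<t_1}\big[L_t(y)+a_t\,g_t\cdot x\big]\Big\}.$$

Let $t_2\to\infty$, always taking $\epsilon$ large in terms of $t_2$. For $t<t_1$ and every $s$, the term $a_t\,g_t\cdot x_s$ is $O(t_2e^{-\delta(t_2-t_1)})$, which tends to zero. For $s<t_1$, the difference $w_s-w_{t_1}$ stays bounded. Because $\sum_t\alpha_t=\infty$, the slopes of $\psi$ within a bounded distance of $w_{t_1}$ are values $a_t$ with bounded $t$, and these tend to zero. Hence $\psi(w_s)\to0$ as well.

Fix $t_2$ so large that all these perturbations are smaller than $\Delta/3$. The intended term in $f$ is then strictly maximal at every iterate. So $f$ is differentiable there with the prescribed gradient, and by induction Algorithm 1 on $f$ follows our trajectory. The function $f$ is piecewise linear, and its coordinate-wise Lipschitz constants sum to at most $1+3=4$.

*Step 5: the error.* The function $f$ is now fixed, and $O(1)$ denotes quantities bounded independently of $t$ and $\epsilon$. We have
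$$w-O(1)\le\psi(w)\le\max\{w,0\}+O(1).$$
Consequently, for all $t$,
$$f(x_t,y_t)\ge y_t+F(x_t)-O(1)\ge-\epsilon-O(1).$$

Consider the feasible point $(x_1+\epsilon x^\circ,-\epsilon)$. There $F\le-c\varphi\epsilon+O(1)$, where $c\varphi\le1$. It follows that $\Phi\le-\epsilon-c\varphi\epsilon+O(1)$ at this point, while the other terms in $f$ are at most $-2\epsilon+O(1)$. For all large $\epsilon$, every iterate therefore has error at least $c\varphi\epsilon/2$. Taking $J=-f$ and undoing the translation and the rescalings proves Theorem 2. ∎
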